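\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsc{The projection onto the cross beyond Hilbert space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The cross of a real Banach space $X$ consists of the pairs $(x,y)$ in
$X\oplus_2X^*$ with $\scal xy=0$. Bauschke, Krishan Lal, and Wang proved that it
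is proximinal when $X$ is a Hilbert space. We ask how far this theorem extends.

It extends to every $L_p(\mu)$ with $1<p<\infty$, but to no nonreflexive space,
and to no Sobolev space $W^{1,p}(\Omega)$ with its usual norm and $1<p<\infty$,
$p\neq2$. It holds in all closed subspaces of $L_2([0,1];X)$ exactly when $X$ is
a Hilbert space, and for all equivalent norms on $X$ exactly when $X$ is
finite-dimensional. The points that have a projection are dense for all
equivalent norms exactly when $X$ has the Radon--Nikod\'ym property. For one
equivalent norm on $C[0,1]$, no point outside the cross has a projection.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\boxed{\text{$X$ is a nonzero real Banach space, with dual $X^*$ and pairing
$\scal{\cdot}{\cdot}$.}}
\end{equation}
The space $X^*$ always carries the dual norm, and $X\times X^*$ always carries
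the norm $(\|x\|^2+\|y\|^2)^{1/2}$. Both change when $X$ is renormed. The
\emph{cross} of $X$ is the closed set
\begin{equation}
\boxed{C:=\menge{(x,y)\in X\times X^*}{\scal xy=0}.}
\end{equation}
We write $d_C$ for the distance to $C$ and $P_C$ for the set-valued projection.
The cross is \emph{proximinal} if $P_C$ is nonempty everywhere, and
\emph{densely proximinal} if $P_C$ is nonempty on a dense set. The following
work is closest to ours.
\begin{itemize}
\item When $X$ is a Hilbert space, Bauschke, Krishan Lal, and Wang \cite{BKW}
proved that $C$ is proximinal and computed $P_C$. They also showed that $C$ is
weakly dense if $\dim X=\infty$, so that weak closedness is not the reason.
\item The level sets $\scal xy=\gamma$ are used by Elser \cite{Elser} in finite
dimensions, and their projections are computed in \cite{BKW2} in Hilbert space.
\item By the Lau--Konjagin theorem (see \cite{Lau,BF}), all nonempty closed
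subsets of a Banach space are densely proximinal if and only if the space is
reflexive and has the sequential Kadec--Klee property. This does not decide
whether a particular set is proximinal.
\end{itemize}
The constraint $\scal xy=0$ expresses complementarity between a variable and a
multiplier, and it needs no inner product. It is therefore natural to ask whether
the existence theorem of \cite{BKW} needs one. We know of no earlier study of
this question. The difficulty becomes visible once $y$ is eliminated.

\begin{lemma}[\bf elimination of the dual variable]\label{l:f}
Given $(x_0,y_0)\in X\times X^*$, set
\begin{equation}\label{e:f}
f(x):=\|x-x_0\|^2+\frac{\scal x{y_0}^2}{\|x\|^2}\quad(x\neq0),
\qquad f(0):=\|x_0\|^2.
\end{equation}
Then $d_C^2(x_0,y_0)=\inf f$, and $P_C(x_0,y_0)\neq\varnothing$ if and only if
$f$ has a minimizer.
\end{lemma}
\begin{proof}
For $x\neq0$, the distance from $y_0$ to $\menge{y}{\scal xy=0}$ is
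$|\scal x{y_0}|/\|x\|$, and it is attained by the Hahn--Banach theorem. For
$x=0$, it is $0$.
\end{proof}

The norm in the denominator works against weak lower semicontinuity: a minimizing
sequence may gain by oscillating or by concentrating. Whether that gain can be
realized by an actual vector depends on the exact norm.
\emph{We prove that the theorem of \cite{BKW} forces reflexivity, that for
$1<p<\infty$ and $p\neq2$ it is true in $L_p$ but false in $W^{1,p}$, and that in
every infinite-dimensional space it fails for norms arbitrarily close to the given
one. We also use the cross to characterize Hilbert spaces and the
Radon--Nikod\'ym property (RNP).}

Section~\ref{sec:known} lists the results that we quote, and
Section~\ref{sec:aux} develops our tools. The main result,
Theorem~\ref{t:main}, is proved in Section~\ref{sec:main}, which ends with two
examples. Closed balls are written $B(x;r)$, and $|\cdot|$ is the Euclidean norm
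of $\RR^n$ or $\ell_2$. If $1<p<\infty$, then $q:=p/(p-1)$. A norm is
\emph{Euclidean} if it comes from an inner product. Two norms are
\emph{$\varepsilon$-close} if each is at most $1+\varepsilon$ times the other.

\section{Known results}\label{sec:known}

\begin{fact}[\bf Bauschke--Krishan Lal--Wang \cite{BKW}]\label{f:BKW}
The cross of a Hilbert space is proximinal.
\end{fact}

\begin{fact}[\bf James \cite{James}]\label{f:James}
A nonempty bounded closed convex subset of $X$ on which every $y\in X^*$ attains
its supremum is weakly compact.
\end{fact}

\begin{fact}[\bf Stegall \cite{Stegall}]\label{f:Stegall}
Suppose that $X$ has the RNP, that $S\subseteq X$ is nonempty, bounded, closed,
and convex, and that $\omega\colon S\to\RR$ is bounded and continuous. Then the
set of $y\in X^*$ for which $y-\omega$ attains its infimum on $S$ is dense.
\end{fact}

A \emph{slice} of a set $K$ is a nonempty set of the form
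$\menge{k\in K}{\scal ky>\alpha}$. The next fact combines the dentability
characterization of the RNP with the separable determination of this property.

\begin{fact}[\bf see \cite{DU}]\label{f:dent}
If $X$ fails the RNP, then each closed subspace of finite codimension contains a
nonempty separable bounded closed convex set $K$ such that, for some $\eta>0$,
all slices of $K$ have diameter greater than $\eta$.
\end{fact}

\begin{fact}[\bf Fatou's lemma in several dimensions \cite{Balder}]\label{f:Fatou}
Let $(h_n)$ be integrable $\RR^k$-valued functions on a finite measure space.
Suppose that their negative parts are uniformly integrable and that
$\lim\int h_n$ exists in $\RR^k$. Then there is an integrable $h$ such that
$h(t)$ is a cluster point of $(h_n(t))$ for almost every $t$, and
$\int h\leq\lim\int h_n$ in each coordinate.
\end{fact}

\section{Auxiliary results}\label{sec:aux}

The isometry $(x,y)\mapsto(x,-y)$ preserves $C$. When projecting a point outside
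$C$, we may thus assume that
\begin{equation}\label{e:pos}
\boxed{\scal{x_0}{y_0}>0.}
\end{equation}
By connectedness, the pairing is then positive on the open ball of radius
$d_C(x_0,y_0)$ about $(x_0,y_0)$, and nonnegative on the closed ball. We begin
with a substitute for the Lagrange conditions of \cite{BKW} that needs no
smoothness.

\begin{lemma}\label{l:nec}
Assume \eqref{e:pos}, let $(x,y)\in P_C(x_0,y_0)$, and set $r:=\|x-x_0\|$ and
$s:=\|y-y_0\|$. Then:
\begin{enumerate}
\item\label{nec1} $\scal{x'}{y_0}-s\|x'\|\geq0$ for all $x'\in B(x_0;r)$, with
equality at $x'=x$.
\item\label{nec2} $\scal{x_0-x}{y}=r\|y\|$.
\item\label{nec3} $r\|x\|=s\|y\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairing is nonnegative on $B(x_0;r)\times B(y_0;s)$ and vanishes at $(x,y)$.
Minimizing over the second variable gives \ref{nec1}. Minimizing over the first,
with $y$ fixed, gives \ref{nec2}.

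\ref{nec3}: Write $x_0-x=ru$ and $y_0-y=sv$ with unit vectors $u,v$. On the
circle $\rho^2+\sigma^2=r^2+s^2$, the function
$\scal{x_0-\rho u}{y_0-\sigma v}$ is minimal at $(r,s)$. Hence
$s\scal uy=r\scal xv$. If $r,s>0$, this is the claim, by \ref{nec1} and
\ref{nec2}. If $s=0$, then $v$ is arbitrary and so $x=0$. Likewise, $r=0$ gives
$y=0$.
\end{proof}

Although $C$ is not convex, its distance function has a hidden convexity in
each variable.

\begin{lemma}\label{l:m}
Let $0<\delta<\|x_0\|$, and pick $j\in X^*$ with $\|j\|=1$ and
$\scal{x_0}j=\|x_0\|$. Set
\begin{gather*}
S:=\menge{z\in X}{\scal zj=1,\ d_{\RR z}(x_0)\leq\delta},\qquad
\omega(z):=\|z\|\sqrt{\delta^2-d^2_{\RR z}(x_0)},\\
m(y):=\inf_{z\in S}\big(\scal zy-\omega(z)\big).
\end{gather*}
Then $S$ is nonempty, bounded, closed, and convex, and $\omega$ is bounded and
continuous on $S$. The function $m$ is concave and Lipschitz, and
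$m(y+tj)=m(y)+t$. Moreover:
\begin{enumerate}
\item\label{m1} $m(y)\geq0$ if and only if $\scal{x_0}y>0$ and
$d_C(x_0,y)\geq\delta$.
\item\label{m2} $m(y)=0$ if and only if $\scal{x_0}y>0$ and
$d_C(x_0,y)=\delta$. In this case, $P_C(x_0,y)\neq\varnothing$ if and only if the
infimum defining $m(y)$ is attained.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $j\geq\|x_0\|-\delta>0$ on $B(x_0;\delta)$, and $S$ is the image of this
ball under $x\mapsto x/\scal xj$. Also, $z\mapsto d_{\RR z}(x_0)$ is continuous
away from $0$. The preliminary assertions follow. Let $D:=B((x_0,y);\delta)$.
For $z\in S$, the minimum of $\scal z{y'}$ over all $(x',y')\in D$ with
$x'\in\RR z$ exists and equals $\scal zy-\omega(z)$. Therefore
\begin{equation}\label{e:m}
m(y)=\inf_{(x',y')\in D}\frac{\scal{x'}{y'}}{\scal{x'}j},
\end{equation}
and this infimum is attained exactly when the one over $S$ is.

\ref{m1}: If $m(y)\geq0$, the pairing is nonnegative on $D$. It cannot vanish at
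an interior point $(x',y')$, because $x'\neq0$ and a small change of $y'$ would
make it negative. The converse was noted after \eqref{e:pos}.

\ref{m2}: Suppose that $m(y)\geq0$ and put $d:=d_C(x_0,y)$. If $m(y)>0$, the
pairing is bounded away from $0$ on $D$. It is uniformly continuous on bounded
sets, so $d>\delta$. If $d>\delta$, then moving $y'$ by $d-\delta$ shows that
$\scal{x'}{y'}\geq(d-\delta)\|x'\|$ on $D$, whence $m(y)>0$. Finally, when
$m(y)=0$, the minimizers in \eqref{e:m} form the set $D\cap C=P_C(x_0,y)$.
\end{proof}

In Hilbert space, a point $(e,e)$ with $\|e\|=1$ has distance $1$ from the cross
and a whole sphere of nearest points \cite{BKW}. The next two lemmas show that
this situation is unstable. Call a norm on $\RR^k$ \emph{absolute} if it is
invariant under changes of sign of the coordinates.

\begin{lemma}\label{l:plane}
Let $N$ be an absolute norm on $\RR^2$ with $N(1,0)=1$, and set
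\[
g(N):=\inf_{(a,b)\neq(0,0)}\Big(N(a-1,b)^2+\frac{a^2}{N(a,b)^2}\Big).
\]
Then $g(N)\leq1$, with equality if and only if $N$ is Euclidean.
\end{lemma}
\begin{proof}
The choice $(a,b)=(1,0)$ gives $g(N)\leq1$. If $N$ is Euclidean, then
$N(a,b)^2=a^2+\kappa b^2$ for some $\kappa>0$, and the expression to be minimized
equals $1+\big(N(a,b)-a/N(a,b)\big)^2$.

Conversely, suppose that $g(N)=1$. For $0<\theta<\pi/2$, define $\rho(\theta)>0$
by $N(\cos\theta,\rho(\theta)\sin\theta)=1$. Given two such angles
$\theta,\phi$, write
\[
(1,0)=\alpha\big(\cos\theta,\rho(\theta)\sin\theta\big)
+\beta\big(\cos\phi,-\rho(\phi)\sin\phi\big).
\]
Then $\alpha,\beta>0$ and
$1/\beta=\cos\phi+\sin\phi\cot\theta\,\rho(\phi)/\rho(\theta)$. Taking the first
summand as $(a,b)$ yields $\beta^2+\cos^2\theta\geq1$. Thus
$\beta\geq\sin\theta$, which rearranges to
\[
\frac{\rho(\phi)}{\rho(\theta)}\leq
1+\frac{1-\sin(\theta+\phi)}{\cos\theta\sin\phi}.
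\]
In particular, $\rho(\pi/2-\theta)\leq\rho(\theta)$, and equality holds by
symmetry. With $\phi=\pi/2-\theta'$ we now obtain
\[
\frac{\rho(\theta')}{\rho(\theta)}\leq
1+\frac{1-\cos(\theta-\theta')}{\cos\theta\cos\theta'}.
\]
The right side is symmetric in $\theta,\theta'$ and equals
$1+O(|\theta-\theta'|^2)$. So $\log\rho$ has derivative zero, and the unit sphere
of $N$ is an ellipse.
\end{proof}

\begin{lemma}\label{l:graph}
Let $M$ be an absolute norm on $\RR^3$ with $M(1,0,0)=1$, such that
$M(\cdot,\cdot,0)$ is Euclidean and $M(\cdot,0,\cdot)$ is not. Let $E_M$ be
$\RR\times\ell_2\times\ell_2$ with the norm $M(a,|z|,|w|)$. For every
$\varepsilon>0$ there is a bounded diagonal operator $T$ on $\ell_2$ such that
the closed subspace
\[
Y:=\menge{(a,z,Tz)}{a\in\RR,\ z\in\ell_2}\subseteq E_M
\]
has a norm that is $\varepsilon$-close to a Euclidean one, and a cross that is not
proximinal.
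\end{lemma}
\begin{proof}
For $t\geq0$, set $N_t(a,b):=M(a,b,tb)$ and $g(t):=g(N_t)$. Since
$N_{t'}/N_t\to1$ uniformly as $t'\to t$, the function $g$ is continuous. The
norm $N_0$ is Euclidean. Not all $N_t$ are, because $N_t(a,b/t)\to M(a,0,b)$ as
$t\to\infty$. By Lemma~\ref{l:plane}, the number
$t_0:=\inf\menge{t}{g(t)<1}$ is finite, $g(t_0)=1$, and $N_{t_0}$ is Euclidean.

Choose $t_1>t_0$ with $g(t_1)<1$, so near $t_0$ that $N_t$ is
$\varepsilon$-close to $N_{t_0}$ for $t_0\leq t\leq t_1$. After replacing $t_1$
by the smallest minimizer of $g$ on $[t_0,t_1]$, we have
\begin{equation}\label{e:g}
g(t)>g(t_1)\quad\text{whenever } t_0\leq t<t_1.
\end{equation}
Let $T$ have diagonal entries $\tau_n\in[t_0,t_1)$ with $\tau_n\to t_1$. The norm
of $(a,z,Tz)$ is $N_t(a,|z|)$, where $t=|Tz|/|z|\in[t_0,t_1)$; take $t=t_0$ if
$z=0$. It is thus $\varepsilon$-close to the Euclidean norm $N_{t_0}(a,|z|)$.

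Let $x_0:=(1,0,0)$, and let $y_0\in Y^*$ be the first coordinate. By \eqref{e:g},
the function $f$ of \eqref{e:f} exceeds $g(t_1)$ everywhere on $Y$. Restricting
$z$ to the $n$th coordinate axis gives $\inf f\leq g(\tau_n)\to g(t_1)$. Now apply
Lemma~\ref{l:f}.
\end{proof}

We next build a convex maximization problem into the projection by a small change
of norm. Let $\dim X=\infty$. By Auerbach's lemma and the Hahn--Banach theorem,
there are biorthogonal $e_1,e_2\in X$ and $e_1^*,e_2^*\in X^*$, all of norm one.
Set
\begin{equation}\label{e:Z}
Z:=\ker e_1^*\cap\ker e_2^*,\qquad
Qx:=x-\scal x{e_1^*}e_1-\scal x{e_2^*}e_2 .
\end{equation}
Thus $Q$ is a projection onto $Z$ with $\|Q\|\leq3$.

\begin{lemma}\label{l:plant}
Let $0<\varepsilon<1/2$, let $K\subseteq Z\cap B(0;\varepsilon)$ be nonempty,
closed, and convex, and let $\nu\leq\varepsilon\|\cdot\|$ be a seminorm on $X$
with $\nu(e_2)=0$. Then there are a norm $N$ that is $3\varepsilon$-close to
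$\|\cdot\|$, numbers $c,r_0>0$, and a neighbourhood $V$ of $(e_1+ce_2,e_2^*)$
with the following property. If $(x_0,y_0)\in V$ has a nearest point in the cross
of $(X,N)$, then, for some $r,s\in[r_0,1]$, the function
\begin{equation}\label{e:plant}
k\mapsto r\scal k{y_0}+s\,\nu(x_0-rk)
\end{equation}
attains its supremum on $K$.
\end{lemma}
\begin{proof}
Put
\[
U':=\cconv\big(B(0;1-\varepsilon)\cup(-e_2-K)\big),\qquad
U:=\cconv\big(U'\cup(e_2+K)\big).
\]
Let $N_1:=(1+2\varepsilon)|e_1^*|+\nu$, let $N_2$ be the gauge of the symmetric
set $U$, and set $N:=\max\{N_1,N_2\}$. Since
$B(0;1-\varepsilon)\subseteq U\subseteq B(0;1+\varepsilon)$, the norm $N$ is
$3\varepsilon$-close to $\|\cdot\|$. Its unit ball $B_N$ satisfies
$e_2+K\subseteq B_N\subseteq U$.

Because $N_1(e_1)\geq1+2\varepsilon>(1-\varepsilon)^{-1}\geq N_2(e_1)$, we have
$N=N_1$ on a neighbourhood $V_1$ of $e_1$. Next, $e_2^*=1$ on $e_2+K$, whereas
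$e_2^*\leq1-\varepsilon$ on $U'$. Hence $\sup_{U'}y<\sup_{e_2+K}y$ for all $y$ in
a neighbourhood $V_2$ of $e_2^*$. A maximizer of such a $y$ on $B_N$ also
maximizes $y$ on $U$. It is then a limit of convex combinations whose weight on
$U'$ tends to $0$, so it lies in $e_2+K$. We take $V_1$ and $V_2$ bounded and
bounded away from $0$.

From now on, distances refer to $N$. Since $(e_1,e_2^*)\in C$, we can choose
first $c$ and then $V$ so small that the following holds for all
$(x_0,y_0)\in V$. Condition \eqref{e:pos} is satisfied, $d:=d_C(x_0,y_0)$ lies
between a fixed positive number and $1$, and
$B((x_0,y_0);d)\subseteq V_1\times V_2$.

Let $(x,y)\in P_C(x_0,y_0)$ and apply Lemma~\ref{l:nec}. By \ref{nec3}, both $r$
and $s$ are at least some $r_0>0$ that does not depend on $(x_0,y_0)$. By
\ref{nec2}, $x=x_0-r(e_2+k)$ for some $k\in K$. By \ref{nec1}, this $k$ minimizes
\[
k'\mapsto\scal{x_0-r(e_2+k')}{y_0}-sN_1\big(x_0-r(e_2+k')\big)
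\]
over $K$. Up to an additive constant, this is the negative of \eqref{e:plant}.
\end{proof}

Our last tool converts estimates with exponents $p$ and $q$ into estimates for
the norm of $X\times X^*$.

\begin{lemma}\label{l:beta}
Suppose that $2<p<\infty$ and $\beta>0$ is sufficiently small, or that $1<p<2$
and $\beta$ is sufficiently large. Then, for all $a,b\geq0$,
\[
a^2+\beta b^2\leq1+\beta\quad\Rightarrow\quad
\frac{a^p}p+\beta\frac{b^q}q\leq\frac1p+\frac\beta q.
\]
\end{lemma}
\begin{proof}
The substitution $(a,b,p,\beta)\mapsto(b,a,q,1/\beta)$ exchanges the two cases,
so let $p>2$. By monotonicity, it suffices to show that
\[
\varphi(t):=\tfrac1p(1-\beta t)^{p/2}+\tfrac\beta q(1+t)^{q/2}
\qquad(-1\leq t\leq1/\beta)
\]
is maximal at $0$. The derivative $\varphi'$ has the sign of $1-H$, where
$H(t):=(1+t)(1-\beta t)^{p-1}$. The function $H$ is log-concave, $H(0)=1$, and
$H'(0)>0$ when $\beta<1/(p-1)$. So $\{H\geq1\}$ is an interval with left endpoint
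$0$, and $\varphi$ is maximal at $0$ or at $1/\beta$. Finally,
$\varphi(0)>1/p$, while $\varphi(1/\beta)=\beta^{1-q/2}(1+\beta)^{q/2}/q\to0$ as
$\beta\to0$.
\end{proof}

\section{Main result}\label{sec:main}

We start with a necessary condition.

\begin{proposition}\label{p:refl}
Suppose that, for one $x_0\neq0$, we have $P_C(x_0,y)\neq\varnothing$ for all
$y\in X^*$. Then $X$ is reflexive.
\end{proposition}
\begin{proof}
Use Lemma~\ref{l:m} with $\delta:=\|x_0\|/2$. Let $y_1$ be a multiple of $j$ with
$m(y_1)>0$, fix $L>\scal{x_0}{y_1}$, and set
\[
W:=\menge{y\in X^*}{m(y)\geq0,\ \scal{x_0}y\leq L}.
\]
This closed convex set has $y_1$ as an interior point. It is bounded: each
$y\in W$ is nonnegative on $B(x_0;\delta)$ by \eqref{e:m}, so
$\delta\|y\|\leq L$. Hence
\[
K:=\menge{x\in X}{\scal x{w-y_1}\leq1\text{ for all }w\in W}
\]
is a bounded closed convex neighbourhood of $0$.

Let $y$ be a boundary point of $W$. We claim that some nonzero $x\in X$ attains
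its maximum over $W$ at $y$. If $\scal{x_0}y=L$, take $x=x_0$. Otherwise
$m(y)=0$, and Lemma~\ref{l:m}\ref{m2} provides $z\in S$ with
$\scal zy=\omega(z)\leq\scal zw$ for all $w\in W$; take $x=-z$.

Since $y_1$ is interior, we may scale $x$ so that $\scal x{y-y_1}=1$. Then
$x\in K$, and $y-y_1$ attains its supremum over $K$ at $x$. Every nonzero
functional is a positive multiple of some such $y-y_1$. By Fact~\ref{f:James},
$K$ is weakly compact, and so $X$ is reflexive.
\end{proof}

In $L_p$, oscillation is harmless because of Fact~\ref{f:Fatou}. Mass lost
through concentration is recorded in a relaxed functional, in the spirit of
Brezis and Lieb \cite{BL}. For $p\neq2$, a comparison of homogeneities shows that
this mass can always be put back.

\begin{proposition}\label{p:Lp}
If $X=L_p(\mu)$, where $1<p<\infty$ and $\mu$ is any measure, then $C$ is
proximinal.
\end{proposition}
\begin{proof}
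By Fact~\ref{f:BKW} and the closedness of $C$, we may assume that $p\neq2$ and
$\dim X=\infty$. Assume \eqref{e:pos}, and take a minimizing sequence
$(x_n,y_n)_{n\geq1}$ in $C$ with $\|x_n-x_0\|\to r$ and $\|y_n-y_0\|\to s$.
Consider
\[
F(v):=\scal v{y_0}+s\|x_0-v\|,\qquad F^*:=\sup_{B(0;r)}F.
\]
Since $\scal{x_n}{y_0}\leq\|x_n\|\|y_n-y_0\|$ and $F$ is Lipschitz, we have
$F^*\geq\scal{x_0}{y_0}$. If $F^*$ is attained at $v$, then $x:=x_0-v$ satisfies
$\scal x{y_0}\leq s\|x\|$, so $\scal xy\leq0$ for some $y\in B(y_0;s)$. As
$r^2+s^2=d_C^2(x_0,y_0)$, the pair $(x,y)$ then lies in $P_C(x_0,y_0)$. It thus
suffices to show that $F^*$ is attained. For $s=0$ this follows from
reflexivity, so let $s>0$.

Let $(u_n)$ be a maximizing sequence in $B(0;r)$. The functions $x_0,y_0,u_n$ all
vanish outside a $\sigma$-finite set, which we enlarge so that it contains
disjoint sets $E_1,E_2,\ldots$ of positive measure. After restricting to this set
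and changing the density, we may assume that $\mu$ is finite. On $B(0;r)$, define
\[
\Gamma(v):=\|x_0-v\|^p-\|v\|^p,\qquad
\widehat F(v):=\scal v{y_0}+s\big(\Gamma(v)+r^p\big)^{1/p}.
\]
Then $F\leq\widehat F$, with equality when $\|v\|=r$. Also
$\widehat F\leq F^*$. Indeed, replace $v$ on $E_n$ by a function of norm
$(r^p-\|v\|^p)^{1/p}$. The result lies in $B(0;r)$, and its $F$-value tends to
$\widehat F(v)$, because the restrictions of $x_0,y_0,v$ to $E_n$ tend to $0$ in
norm.

Now consider
\[
h_n:=\big(u_n,\ |u_n|^p,\ |u_n|^p-|x_0-u_n|^p,\ -u_ny_0\big).
\]
The second coordinate is nonnegative. The others are uniformly integrable by
H\"older's inequality; the third is bounded in modulus by
$p(|u_n|+|x_0|)^{p-1}|x_0|$. Pass to a subsequence along which $\int h_n$
converges, and let $u$ be the first coordinate of the function given by
Fact~\ref{f:Fatou}. Its other coordinates are the corresponding expressions in
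$u$, so
\[
\|u\|\leq r,\qquad\Gamma(u)\geq\lim\Gamma(u_n),\qquad
\scal u{y_0}\geq\lim\scal{u_n}{y_0}.
\]
Therefore $\widehat F(u)=F^*=\max\widehat F$. If $\|u\|=r$, we are done. So let
$b:=(r^p-\|u\|^p)^{1/p}>0$, and set
$\epsilon_n:=\|x_01_{E_n}\|+\|y_01_{E_n}\|\to0$. If some $\epsilon_n$ is zero, we
can change $u$ on $E_n$ to achieve $\|u\|=r$ without changing $\widehat F(u)$,
and again we are done.

Suppose, finally, that all $\epsilon_n$ are positive. Let $v$ be supported in
$E_n$ with $\|v\|\leq b$, and put $u':=u-u1_{E_n}+v\in B(0;r)$. The derivative of
$\|\cdot\|^p$ is $pJ$, where $Jv:=|v|^{p-2}v$, and $J\colon L_p\to L_q$ is
uniformly continuous on bounded sets. Since $\|u1_{E_n}\|\to0$, we get, uniformly
in $v$,
\[
\Gamma(u')-\Gamma(u)=-p\scal{x_0}{Jv}+o(\epsilon_n),\qquad
\scal{u'-u}{y_0}=\scal v{y_0}+o(\epsilon_n).
\]
Both differences are $O(\epsilon_n)$, and $\Gamma(u)+r^p\geq b^p>0$. With
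$\kappa:=s(\Gamma(u)+r^p)^{-1/q}>0$, the maximality of $u$ therefore gives
\[
\scal v{y_0}-\kappa\scal{x_0}{Jv}\leq o(\epsilon_n).
\]
Apply this to $\pm v$ and $\pm v/2$. The two terms are odd in $v$ and have
different degrees, $1$ and $p-1$. So each of them is $o(\epsilon_n)$, uniformly
in $v$. But their suprema over $v$ are $b\|y_01_{E_n}\|$ and
$\kappa b^{p-1}\|x_01_{E_n}\|$. Thus $\epsilon_n=o(\epsilon_n)$, which is absurd.
\end{proof}

In a Sobolev space, the gradient cannot oscillate while the function stays fixed.
This is the mechanism of Bolza's classical example (see \cite{Dac}). Here the
double-well integrand has to be produced from the norm itself.

\begin{proposition}\label{p:Sob}
Let $\Omega\subseteq\RR^n$ be nonempty and open, where $n\geq1$, and let
$1<p<\infty$ with $p\neq2$. If $X$ is $W^{1,p}(\Omega)$ or $W_0^{1,p}(\Omega)$,
normed by $\|x\|^p=\int_\Omega(|x|^p+|\nabla x|^p)$, then $C$ is not proximinal.
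\end{proposition}
\begin{proof}
\emph{Step 1: rigid pairs.} For $\xi$ and $h\neq0$ in $\RR$ or in $\RR^n$, set
\[
\Delta(\xi,h):=|\xi+h|^p-|\xi|^p-p|\xi|^{p-2}\xi\cdot h .
\]
The ratio of $\Delta(\xi,h)$ to $(|\xi|+|h|)^{p-2}|h|^2$ lies between two positive
constants. To see this, normalize $|\xi|+|h|=1$; then use Taylor's formula for
small $h$, and strict convexity and compactness otherwise.

Call a pair $(\xi,\eta)$ \emph{rigid} if $p>2$ and $|\eta|\leq3|\xi|$, or if
$p<2$ and $|\xi|\leq3|\eta|$. For such a pair,
$(|\eta|+|h|)^{p-2}\leq3^{|p-2|}(|\xi|+|h|)^{p-2}$. Hence, if $\lambda\in(0,1)$ is
small enough, $\Delta(\xi,h)>\lambda\Delta(\eta,h)$ for all rigid pairs and all
$h\neq0$. Put $\sigma(\xi,\eta):=p|\xi|^{p-2}\xi-p\lambda|\eta|^{p-2}\eta$. Then,
for every rigid pair,
\begin{equation}\label{e:rigid}
h\mapsto|\xi+h|^p-\lambda|\eta+h|^p-\sigma(\xi,\eta)\cdot h
\quad\text{has $0$ as its only minimizer.}
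\end{equation}
If $p>2$, take $k:=1$ and decrease $\lambda$ if necessary. If $p<2$, take $k\geq1$
large. In either case we can arrange that Lemma~\ref{l:beta} applies to all
$\beta$ near $\lambda k^p$.

\emph{Step 2: a double well.} Let $e$ be the first unit vector of $\RR^n$, and
set $G(\xi):=|\xi|^p-\lambda|\xi+e|^p$. The function $t\mapsto G(te)$ is
superlinear. It is not convex, since its second derivative is negative near $0$
if $p>2$, and on either side of $-1$ if $p<2$. Choose a point $\theta$ at which it
exceeds its convex envelope. Then there are $\tau\in\RR$ and $t_-<\theta<t_+$ such
that $t_\pm$ minimize $G(te)-\tau t$, while $\theta$ does not. Note that
$\theta\neq1$, because $(e,2e)$ is rigid.

In the variables $P:=|\xi|^2$ and $P':=|\xi+e|^2$, we have
\[
G(\xi)-\tau e\cdot\xi=P^{p/2}-\lambda(P')^{p/2}-\tfrac\tau2(P'-P-1).
\]
This is strictly concave in one of $P$ and $P'$. As $\xi\mapsto(P,P')$ is a
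submersion off $\RR e$, there is no local minimizer off $\RR e$. By coercivity,
\begin{equation}\label{e:well}
t_\pm e\text{ minimize }G(\xi)-\tau e\cdot\xi\text{ over }\RR^n,
\text{ while }\theta e\text{ does not.}
\end{equation}

\emph{Step 3: a functional without a minimizer.} Choose
$\phi,\chi_1,\chi_2\in C_c^\infty(\Omega)$ with disjoint supports such that
$\|\chi_1\|=\|\chi_2\|=1$, $\phi\geq0$, and $\nabla\phi=e$ on a ball with centre
$z_0$. Put $g_0:=(\theta-1)e$, and choose $g_1,\ldots,g_n$ of length at most $1/2$
such that $0$ is interior to the convex hull of $g_0,\ldots,g_n$. For small
$\epsilon>0$, the function
\[
\psi(z):=\max\Big\{0,\ \min_{0\leq l\leq n}\big(\epsilon+g_l\cdot(z-z_0)\big)\Big\}
\]
is supported in that ball. Its gradient equals $g_0$ on a nonempty open simplex
$\Sigma$, and lies in $\{0,g_1,\ldots,g_n\}$ almost everywhere else. With
$\alpha_1,\alpha_2>0$ to be chosen, set
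\[
\bar u:=\phi+\psi+\alpha_1\chi_1+\alpha_2\chi_2,\quad
\bar x:=2\phi+\psi+k\alpha_1\chi_1-k\alpha_2\chi_2,\quad
x_0:=\bar x-\bar u .
\]
The pair $(\bar u,\bar x)$ is rigid everywhere. The pair
$(\nabla\bar u,\nabla\bar x)$ is rigid almost everywhere off $\Sigma$, and equals
$(\theta e,\theta e+e)$ on $\Sigma$. Define $\ell\in X^*$ and $I\colon X\to\RR$ by
\begin{gather*}
\ell(x):=-\int_\Omega\sigma(\bar u,\bar x)\,x
-\int_{\Omega\smallsetminus\Sigma}\sigma(\nabla\bar u,\nabla\bar x)\cdot\nabla x
-\int_\Sigma\tau e\cdot\nabla x,\\
I(x):=\|x-x_0\|^p-\lambda\|x\|^p+\ell(x).
\end{gather*}
The integrand of $I(\bar x+h)$ at $z$ is the sum of a function of $h(z)$ and a
function of $\nabla h(z)$. By \eqref{e:rigid}, the first is minimal only at $0$,
and so is the second for almost every $z\notin\Sigma$. By \eqref{e:well}, for
$z\in\Sigma$ the second is minimal at $(t_\pm-\theta)e$ but not at $0$. No $h$ can
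therefore minimize the integrand almost everywhere.

On the other hand, let $\zeta\geq0$ be a continuous periodic sawtooth function
with slopes $t_\pm-\theta$, and set
\[
h_i(z):=\min\big\{i^{-1}\zeta(i\,e\cdot z),\ d_{\RR^n\smallsetminus\Sigma}(z)\big\}.
\]
These functions vanish off $\Sigma$, are uniformly Lipschitz, and tend to $0$
uniformly. On $\Sigma$, we have $\nabla h_i=(t_\pm-\theta)e$ outside sets whose
measure tends to $0$. So, along $x_i:=\bar x+h_i$ $(i\geq1)$, the functional $I$
tends to the integral of the pointwise minima. Consequently,
\begin{equation}\label{e:noatt}
I(x)>\lim_i I(x_i)\quad\text{for every }x\in X.
\end{equation}

\emph{Step 4: the choice of $\alpha_1$ and $\alpha_2$.} Put $u_i:=x_i-x_0$. Along
a subsequence,
\begin{align*}
\|u_i\|^p&\to R=R'+\alpha_1^p+\alpha_2^p,\\
\|x_i\|^p&\to A=A'+k^p(\alpha_1^p+\alpha_2^p),\\
\int_\Omega\big(|u_i|^{p-2}u_ix_i+|\nabla u_i|^{p-2}\nabla u_i\cdot\nabla x_i\big)
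&\to L=L'+k(\alpha_1^p-\alpha_2^p).
\end{align*}
The terms $R',A',L'$ come from the support of $\phi$, so neither they nor the
subsequence depend on $\alpha_1,\alpha_2$. Choose $\alpha_1,\alpha_2$ so that
$L=0$, and so large that $\beta:=\lambda A/R$ is near enough to $\lambda k^p$ for
Lemma~\ref{l:beta} to apply.

We have $\sigma(u_i,x_i)\to\sigma(\bar u,\bar x)$ uniformly. Since
$\tau e=\nabla G(t_\pm e)$, the vector field in the definition of $\ell$ equals
$\sigma(\nabla u_i,\nabla x_i)$ outside sets whose measure tends to $0$. Hence
$\ell(x_i)\to-pL+p\lambda A=p\lambda A$, and \eqref{e:noatt} becomes
\begin{equation}\label{e:key}
\|x-x_0\|^p-\lambda\|x\|^p+\ell(x)>R+(p-1)\lambda A\quad\text{for every }x\in X.
\end{equation}

\emph{Step 5: back to the cross.} Set
\[
r:=R^{1/p},\qquad s:=r\sqrt\beta,\qquad y_0:=\frac{s}{p\lambda A^{1/q}}\,\ell .
\]
Then $\scal{x_i}{y_0}/\|x_i\|\to s$, so $d_C^2(x_0,y_0)\leq r^2+s^2$ by
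Lemma~\ref{l:f}. Now let $(x,y)\in C$, and write $\|x-x_0\|=ar$ and
$\|y-y_0\|=bs$. From $\scal x{y_0}\leq bs\|x\|$ and Young's inequality,
\[
\ell(x)\leq p\lambda A^{1/q}b\|x\|\leq\lambda\|x\|^p+(p-1)\lambda Ab^q .
\]
Inserting this into \eqref{e:key} and dividing by $pR$ gives
$a^p/p+\beta b^q/q>1/p+\beta/q$. By Lemma~\ref{l:beta},
\[
\|x-x_0\|^2+\|y-y_0\|^2=r^2(a^2+\beta b^2)>r^2+s^2\geq d_C^2(x_0,y_0).
\]
Thus $P_C(x_0,y_0)=\varnothing$.
\end{proof}

\begin{proposition}\label{p:Hilbert}
Let $1<p<\infty$ and $\varepsilon>0$. Suppose that $p\neq2$ or that the norm of
$X$ is not Euclidean. Then $L_p([0,1];X)$ has a closed subspace whose norm is
$\varepsilon$-close to a Euclidean one and whose cross is not proximinal.
\end{proposition}
\begin{proof}
It suffices to embed isometrically a space $E_M$ as in Lemma~\ref{l:graph}. Let
$(\gamma_n)$ be independent standard Gaussian variables on $[0,1]$. For
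$z\in\ell_2$, the sum $\gamma(z):=\sum z_n\gamma_n$ has the law of $|z|\gamma_1$.
Recall also that $L_p([0,1];X)$ is isometric to the $\ell_p$-sum of two copies of
itself.

If $p\neq2$, the space therefore contains $\ell_2\oplus_p\ell_2$. This is $E_M$
for $M(a,b,c)^p=(a^2+b^2)^{p/2}+|c|^p$.

If $p=2$, take unit vectors $e,e'\in X$. The map
$(a,z,w)\mapsto\big(\gamma(z)e,\ ae+\gamma(w)e'\big)$ embeds $E_M$, where
\[
M(a,b,c)^2=b^2+\mathbb E\|ae+c\gamma_1e'\|^2 .
\]
We need $e,e'$ for which $M(\cdot,0,\cdot)$ is not Euclidean. If there were none,
then $\mathbb E\|x+\gamma_1x'\|^2=\|x\|^2+\|x'\|^2$ for all $x,x'\in X$.
Conditioning on $\gamma_2$ would give
$\mathbb E\|\gamma_2x+\gamma_1x'\|^2=\|x\|^2+\|x'\|^2$. By rotation invariance, as
in Kwapie\'n's work \cite{Kw}, the left side is unchanged when $(x,x')$ is
replaced by $(x+x',x-x')/\sqrt2$. This yields the parallelogram law, contrary to
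our assumption.
\end{proof}

We now turn to renormings.

\begin{proposition}\label{p:renorm}
Let $\dim X=\infty$ and $0<\varepsilon<1/2$. Then there is a norm on $X$,
$3\varepsilon$-close to the given one, whose cross is not proximinal. If $X$
fails the RNP, the norm can be chosen so that the cross is not densely proximinal.
\end{proposition}
\begin{proof}
We use Lemma~\ref{l:plant} and the notation \eqref{e:Z}. For the first assertion,
we may assume that $X$ is reflexive, by Proposition~\ref{p:refl}. Then $Z^*$
contains a weakly null sequence $(z_n^*)$ of unit vectors. Take
\[
K:=Z\cap B(0;\varepsilon),\qquad
\nu(x):=\frac\varepsilon3\,\sup_{n\geq1}\Big(1-\frac1n\Big)|\scal{Qx}{z_n^*}| .
\]
The supremum of $\nu$ on $K$ is $\varepsilon^2/3$. It is not attained, because
$\scal k{z_n^*}\to0$ for each $k$. At $(x_0,y_0)=(e_1+ce_2,e_2^*)$, the function
\eqref{e:plant} is $rs\,\nu(k)$. So this point has no projection.

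Now suppose that $X$ fails the RNP. Take $K\subseteq Z$ and $\eta$ from
Fact~\ref{f:dent}, scaled so that $K\subseteq B(0;\varepsilon)$. Let $(z_n)$ be
dense in the unit ball of the closed span of $K$. Adapting a device of Bourgain
\cite{Bourgain}, set
\[
\nu(x):=\frac\varepsilon4\sum_{n\geq1}2^{-n}\big\|Qx+\scal x{e_1^*}z_n\big\| .
\]
Shrink the neighbourhood $V$ of Lemma~\ref{l:plant} so that
$a:=\scal{x_0}{e_1^*}\geq1/2$ and $\|Qx_0\|<r_0\eta/6$ for $(x_0,y_0)\in V$. We
claim that no point of $V$ has a projection.

Otherwise, \eqref{e:plant} has a maximizer $k\in K$. Since $\|rk/a\|\leq1$, there
is $n$ such that $w:=Qx_0-rk+az_n$ satisfies $\|w\|<r\eta/6$. Isolating the $n$th
term of $\nu$, we write \eqref{e:plant} as
\[
k'\mapsto\theta\|w-r(k'-k)\|+\varphi(k'),
\]
where $\theta>0$ and $\varphi$ is convex and continuous on $X$. Pick
$y\in\partial\varphi(k)$. The maximality of $k$ gives
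\[
\theta\big(r\|k'-k\|-2\|w\|\big)\leq\varphi(k)-\varphi(k')\leq\scal{k-k'}y
\qquad(k'\in K).
\]
Hence the slice $\menge{k'\in K}{\scal{k-k'}y<\theta r\eta/6}$ lies in
$B(k;\eta/2)$. This contradicts the choice of $K$.
\end{proof}

\begin{proposition}\label{p:RNP}
If $X$ has the RNP, then $C$ is densely proximinal.
\end{proposition}
\begin{proof}
We may assume that $\dim X\geq2$. Then the set where $|\scal xy|=\|x\|\|y\|$ has
empty interior. Indeed, otherwise it would contain a nonempty open set $U\times V$
on which the pairing has constant nonzero sign. The functionals $y/\|y\|$ with
$y\in V$ would all agree on $U$, and $V$ would lie in a ray.

It therefore suffices to approximate points with
$0<\scal{x_0}{y_0}<\|x_0\|\|y_0\|$. For such a point,
\[
0<\delta:=d_C(x_0,y_0)\leq d_{\ker y_0}(x_0)=\scal{x_0}{y_0}/\|y_0\|<\|x_0\| .
\]
So Lemma~\ref{l:m} applies, and $m(y_0)=0$. By Fact~\ref{f:Stegall}, there are
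$y_n\to y_0$ for which the infimum $m(y_n)$ is attained. Put
$y_n':=y_n-m(y_n)j$. Then $y_n'\to y_0$ and $m(y_n')=0$. The infimum $m(y_n')$ is
attained as well, because $j=1$ on $S$. Hence $P_C(x_0,y_n')\neq\varnothing$.
\end{proof}

The preceding propositions add up to the following theorem.

\begin{theorem}[\bf main result]\label{t:main}
Let $X$ be a nonzero real Banach space, and let $1<p<\infty$.
\begin{enumerate}
\item\label{t1} If the cross of $X$ is proximinal, then $X$ is reflexive.
\item\label{t2} The cross of $L_p(\mu)$ is proximinal for every measure $\mu$.
\item\label{t3} Let $\Omega\subseteq\RR^n$ be nonempty and open. For the norm
$(\int|x|^p+|\nabla x|^p)^{1/p}$, the cross of $W^{1,p}(\Omega)$ is proximinal if
and only if $p=2$. The same holds for $W_0^{1,p}(\Omega)$.
\item\label{t4} Every closed subspace of $L_p([0,1];X)$ has a proximinal cross if
and only if $p=2$ and $X$ is isometrically a Hilbert space.
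\item\label{t5} The cross is proximinal for every equivalent norm on $X$ if and
only if $\dim X<\infty$.
\item\label{t6} The cross is densely proximinal for every equivalent norm on $X$
if and only if $X$ has the RNP.
\end{enumerate}
When the conditions in \ref{t5} or \ref{t6} fail, they fail for norms arbitrarily
close to the given one.
\end{theorem}
\begin{proof}
Items \ref{t1} and \ref{t2} follow from Propositions~\ref{p:refl} and~\ref{p:Lp}.
Items \ref{t3} and \ref{t4} follow from Propositions~\ref{p:Sob}
and~\ref{p:Hilbert}, together with Fact~\ref{f:BKW}. The rest follows from
Propositions~\ref{p:renorm} and~\ref{p:RNP}, since $C$ is closed and the RNP is
preserved by renorming.
\end{proof}

\begin{remark}
We add three comments on Theorem~\ref{t:main}.
\begin{enumerate}[(a)]
\item {\bf (comparison with general closed sets)} By \ref{t6}, the cross is
densely proximinal in every reflexive space and also in $\ell_1$, well beyond the
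range of the Lau--Konjagin theorem. The statement is analogous to the
characterization of the RNP through norm-attaining operators, due to Bourgain
\cite{Bourgain} and Huff \cite{Huff}.
\item {\bf (subspaces)} By \ref{t2} and \ref{t4} with $X=\RR$, having a proximinal
cross does not pass to closed subspaces.
\item {\bf (a question left open)} We do not know whether every reflexive space
has at least one equivalent norm whose cross is proximinal.
\end{enumerate}
\end{remark}

Our first example shows that Fact~\ref{f:BKW} does not even survive small
polynomial perturbations of the norm.

\begin{example}[\bf a quartic norm on Hilbert space]
Apply Lemma~\ref{l:graph} with $M(a,b,c)^4=(a^2+b^2)^2+c^4$. For $t>0$, the
polynomial $(a^2+b^2)^2+t^4b^4$ is not the square of a quadratic form. So $t_0=0$
in the proof of that lemma, and $\|T\|=t_1$ may be taken as small as we wish.
Identify $\RR\times\ell_2$ with $\ell_2$ and extend $T$ by $0$ on the first
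coordinate. We obtain diagonal operators $T$ of arbitrarily small norm such that
the cross of $\ell_2$, normed by
\[
\|x\|=\big(|x|^4+|Tx|^4\big)^{1/4},
\]
is not proximinal.
\end{example}

Without the RNP, the failure can be total. Norms of the following kind were used
in \cite{AHNTT} to study diameter two properties.

\begin{example}[\bf an antiproximinal cross]
Let $(I_n)_{n\geq1}$ enumerate the nondegenerate closed subintervals of $[0,1]$
with rational endpoints. Give $X=C[0,1]$ the equivalent norm
\[
\|x\|^2:=\sum_{n\geq1}2^{-n}\max_{I_n}|x|^2 .
\]
Then $P_C(x_0,y_0)=\varnothing$ for \emph{every} $(x_0,y_0)\notin C$.
\end{example}
\begin{proof}
Assume \eqref{e:pos}, and regard $y_0$ as a measure. Choose continuous
$\theta_i\colon[0,1]\to[-1,1]$ that take both values $\pm1$ in every subinterval
of length $1/i$ and satisfy $\int(1-\theta_i)\,d|y_0|\to0$. For this, subtract
from the constant $1$ finitely many narrow spikes centred at points that are not
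atoms of $y_0$. For every $u\in X$, we then have
\begin{equation}\label{e:flip}
\|\theta_iu\|\leq\|u\|,\qquad\scal{\theta_iu}{y_0}\to\scal u{y_0},\qquad
\|x_0-\theta_iu\|\to\big\||x_0|+|u|\big\| .
\end{equation}
The last limit holds for the maximum over each $I_n$ by uniform continuity, and
then for the series by dominated convergence.

Take $u=tx_0$ with $0\leq t\leq1$. By \eqref{e:flip} and Lemma~\ref{l:f},
\[
d_C^2(x_0,y_0)\leq t^2\|x_0\|^2+(1-t)^2\|y_0\|^2 .
\]
Minimizing over $t$ gives $d_C(x_0,y_0)<\min\{\|x_0\|,\|y_0\|\}$.

Suppose that $(x,y)\in P_C(x_0,y_0)$. Then $x\neq0$ and $y\neq0$, so $r,s>0$ by
Lemma~\ref{l:nec}\ref{nec3}. Now put $u:=x_0-x$. Applying
Lemma~\ref{l:nec}\ref{nec1} to $x_0-\theta_iu$ and using \eqref{e:flip}, we obtain
$\big\||x_0|+|u|\big\|\leq\|x\|$. But $|x|\leq|x_0|+|u|$ pointwise, and strict
inequality at one point would give strict inequality between the maxima over some
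$I_n$. Hence $|x_0-u|=|x_0|+|u|$ everywhere. Thus $x_0u\leq0$, that is,
$xu\leq-u^2$. For small $t>0$, it follows that
\[
\|u+tx\|^2\leq(1-2t)\|u\|^2+t^2\|x\|^2<\|u\|^2 .
\]
However, Lemma~\ref{l:nec}\ref{nec2} gives $\scal{u+tx}y=\|u\|\|y\|$ with
$y\neq0$, so $\|u+tx\|\geq\|u\|$. This is a contradiction.
\end{proof}

\end{document}
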